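# Unbounded Conservatism of Scaled Relative Graph Gain Bounds at Order Four, over All LFRs with a Static Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Scaled Relative Graphs* (SRGs) bound the incremental $L_2$-gain of a system written as a *Linear Fractional Representation* (LFR), and the bound depends on which LFR is chosen. We study the best bound over all LFRs with a stable rational linear part and a static Lipschitz nonlinearity, of any order and any block dimensions. For a stable, strictly proper linear system of order $n$ in series with one static nonlinearity, this bound is within a factor $\sqrt n$ of the true gain. With a nonlinearity on both sides, no such estimate holds. We fix one explicit tall nonlinearity and one diagonal filter of order four. For every $M$, a smooth wide output nonlinearity then gives a single-input single-output system with gain at most $1$ and all such SRG bounds at least $M$. For a Baire-generic bounded continuous output map of finite gain, there is no finite bound. The obstruction applies to every incremental storage function that is a squared Hilbert space distance, after any nonlinear lifting of the state or the input history. It also yields fourth-order one-ports, with SRG arbitrarily close to that of a unit resistor, that cannot be built from linear lossless elements and monotone resistors.

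## 1 Introduction

A graphical test is most useful when one knows how much it can miss. For *Linear Time-Invariant* (LTI) systems, the Nyquist and Bode diagrams decide stability and gain exactly. The *Scaled Relative Graph* (SRG) [2], brought to control in [3], extends this kind of reasoning to nonlinear systems. There it gives upper bounds on the incremental $L_2$-gain.

Krebbekx, Tóth and Das [1] extended SRG calculus to non-square blocks and obtained a gain bound for systems in *Linear Fractional Representation* (LFR) form. The bound depends on the representation: in one of their examples, two loop transformations give $2.33$ and $6.13$. They leave this freedom for further research. With non-square blocks, the freedom goes well beyond shifting, scaling and permuting channels. One may add states, split or merge nonlinearities, and change coordinates nonlinearly. Does some representation always give the true gain, at least up to a factor that depends on the order of the system?

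Several results suggest that it might. Every static $1$-Lipschitz map between Euclidean spaces can be approximated on compact sets by networks that are certified to be $1$-Lipschitz [4, 5]. Contracting LFR models approximate fading-memory systems when no gain bound is prescribed [6]. Contraction of autonomous systems can often be made Euclidean by lifting the state [7]. Exactness results for SRG separation also exist [8], but they concern the worst case over an uncertainty set, whereas our question concerns one given system. Dissipativity theory supplies an incremental storage function for every system of finite incremental gain [9, 10], but not the quadratic one used by convex tests such as [11].

We show that the answer is negative, for LFRs with a stable rational linear part and a static Lipschitz nonlinearity. The counterexamples are *Single-Input Single-Output* (SISO) cascades of a tall nonlinearity, four stable first-order filters and a wide nonlinearity. Only the last block varies, and the ratio of the best SRG bound to the true gain is unbounded (Theorem 3). If either nonlinearity is absent, the ratio is at most the square root of the order (Theorem 2). The proof shows that the incremental bounded real lemma fails at order four even after lifting to an arbitrary Hilbert space, and even with an arbitrary constant loss.

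The main idea is to let the system store a point of the plane and reveal functions of it, one after another. Later inputs choose the functions. Each function uses up distance only along thin parallel strips, so at large scales it affects only a narrow range of directions. A Hilbert space cannot exploit this, because its large-scale distances behave like a quadratic form, whose trace drops at every step. Shortening a metric along thin strips is a device of Hedlund [12]. Our comparison of scales is a grid version of Enflo's comparison of edges and diagonals [13].

Section 2 fixes the setting. Section 3 shows that every SRG bound produces a storage function in a Hilbert space. Section 4 contains the planar construction, and Section 5 proves the main results. Section 6 gives three applications, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and Conventions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a Hilbert space norm, and $\|u\|_{[s,t]}$ for the $L_2$ norm on $[s,t]$. The prefix $\Delta$ denotes the difference of a quantity at two arguments. We identify $\mathbb C$ with $\mathbb R^2$. The closed disk with center $c$ and radius $r$ is $D_r(c)$, and $\mathbb D=D_1(0)$. The radius of a set is $\operatorname{rad}\mathcal S=\sup_{c\in\mathcal S}|c|$.

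A *system* is a causal map $R:L_2^p\to L_2^q$ on the time axis $[0,\infty)$ with $R(0)=0$. Its incremental gain is
$$\Gamma(R)=\sup_{u\ne u'}\|Ru-Ru'\|/\|u-u'\|.$$
State-space models start from the zero state. A *static nonlinearity* is a Lipschitz map between Euclidean spaces that vanishes at $0$ and is applied pointwise in time.

We use two classical facts.

- **Schoenberg [14].** A symmetric kernel $V$ with zero diagonal has the form $V(a,b)=\|\xi(a)-\xi(b)\|^2$, with $\xi$ Hilbert-valued, if and only if $\sum c_ic_kV(a_i,a_k)\le0$ for all finite families with $\sum c_i=0$. Such kernels are therefore closed under pointwise limits.
- **John [15].** For every seminorm $N$ on a space of dimension at most $n$, there is a linear map $T$ onto a Euclidean space with $N\le|T\cdot|\le\sqrt n\,N$.

### 2.2 The Scaled Relative Graph

For vectors $a\neq0$ and $b$ in a real Hilbert space, let
$$\zeta(a,b)=\Big\{\tfrac{\|b\|}{\|a\|}e^{\pm j\angle(a,b)}\Big\}.$$
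The SRG of $R$ is the union of the sets $\zeta(\Delta u,\Delta y)$ over all pairs of distinct inputs. As in [1, Sec. 3], signals with different numbers of channels are first padded with zeros. Any other fixed isometric embedding of the channel spaces may be used instead.

### 2.3 Systems in LFR Form

An LFR consists of a stable proper real rational transfer matrix $G$ and a static nonlinearity $\Phi$, connected by
$$z=G_{zw}w+G_{zu}u,\qquad y=G_{yw}w+G_{yu}u,\qquad w=\Phi(z).\tag{1}$$
All dimensions are arbitrary, and $\Phi$ need not be diagonal or square. We require $\Phi$ to be static because otherwise one could take $\Phi=R$.

An *SRG certificate* consists of compact sets $\mathcal S_\Phi,\mathcal S_{zw},\mathcal S_{zu},\mathcal S_{yw},\mathcal S_{yu}$, symmetric about the real axis, that contain the SRGs of the five blocks and satisfy
$$\mathcal S_\Phi^{-1}\cap\tau\mathcal S_{zw}=\emptyset\qquad\text{for all }\tau\in[0,1].\tag{2}$$
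By [1, Sec. 4], the loop is then well-posed, and its incremental gain is at most
$$\hat\gamma=\operatorname{rad}\big(\mathcal S_{yu}+\mathcal S_{yw}(\mathcal S_\Phi^{-1}-\mathcal S_{zw})^{-1}\mathcal S_{zu}\big).\tag{3}$$
Sums and products in (3) include chord and arc completions, either the ordinary ones or the improved ones of [1].

Let $\Gamma_{\rm SRG}(R)$ be the infimum of $\hat\gamma$ over all LFRs whose closed loop is $R$ and all their certificates, with $\inf\emptyset=\infty$.

**Problem statement:** Determine whether $\Gamma_{\rm SRG}(R)/\Gamma(R)$ can be bounded in terms of the order of $R$.

## 3 Storage Functions in Hilbert Space

To treat all LFRs at once, we use a quantity that depends only on the input-output map.

### 3.1 Definition and Basic Properties

**Definition 1.** A *Hilbert storage* for $R$ at level $\gamma$ is a family of maps $\xi_t$, $t\geq0$, from inputs to Hilbert spaces, such that $\xi_0=0$ and
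$$\|\Delta\xi_t\|^2+\|\Delta y\|_{[s,t]}^2\le\|\Delta\xi_s\|^2+\gamma^2\|\Delta u\|_{[s,t]}^2\tag{4}$$
for all pairs of inputs and all $0\le s\le t$. The infimum of such $\gamma$ is denoted by $\Gamma_{\rm H}(R)$.

Taking $s=0$ shows that $\xi_t(u)$ depends only on $u|_{[0,t]}$, and that $\Gamma\le\Gamma_{\rm H}$. A quadratic storage $\Delta x^\top P\Delta x$ with $P\succeq0$, in any realization, gives the Hilbert storage $\xi_t=P^{1/2}x(t)$.

**Lemma 1.**

a. $\Gamma_{\rm H}$ is absolutely homogeneous and subadditive.

b. If $\gamma<\Gamma_{\rm H}(R)$, there are a finite set $\mathcal U$ of inputs and an $\varepsilon>0$ such that no $\tilde R$ with $\max_{u\in\mathcal U}\|\tilde Ru-Ru\|\le\varepsilon$ has a Hilbert storage at level $\gamma$.

*Proof.* a. Homogeneity is clear. Let $\xi^i$ be a storage for $R_i$ at level $\gamma_i>0$, and put $\gamma=\gamma_1+\gamma_2$. Then $(\sqrt{\gamma/\gamma_1}\,\xi^1,\sqrt{\gamma/\gamma_2}\,\xi^2)$ is a storage for $R_1+R_2$ at level $\gamma$.

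b. Otherwise there is a net of systems, indexed by $(\mathcal U,\varepsilon)$, that converges to $R$ on every input and whose members have storages at level $\gamma$. The numbers $\|\xi_t(u)-\xi_t(u')\|^2$ lie in $[0,\gamma^2\|u-u'\|^2]$. By Tychonoff's theorem, they converge for all $t,u,u'$ along a subnet. By Schoenberg's criterion, the limits are squared Hilbert distances. They satisfy (4) for $R$, which is a contradiction. ∎

### 3.2 From SRG Certificates to Storage Functions

**Proposition 1.** Every system satisfies $\Gamma_{\rm H}(R)\le\Gamma_{\rm SRG}(R)$.

*Proof.* Fix an LFR of $R$, a certificate, and $\gamma>\hat\gamma$. The Gram matrix of a signal $v$ is $\int vv^\top dt$. Let $\mathcal K$ be the closure of the set of Gram matrices of
$$(w,u,z_1,z_2,y_1,y_2)=(w,u,G_{zw}w,G_{zu}u,G_{yw}w,G_{yu}u),\qquad (w,u)\in L_2,$$
and write $z=z_1+z_2$ and $y=y_1+y_2$. Adding trajectories with a large relative delay shows that $\mathcal K$ is a convex cone, as in [16].

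Let $\mathcal C$ be the closure of the set of Gram matrices of increments $(\Delta z,\Delta w)$ of $\Phi$. Since $\Phi$ is static, piecewise constant signals show that $\mathcal C$ is the closed convex cone generated by the outer products of pointwise increments.

*Step 1: the SRG bound holds for Gram matrices.* Say that $(a,b)$ *fits* $\mathcal S$ if $a=b=0$, or if $a\ne0$ and $\zeta(a,b)\subseteq\mathcal S$. For compact $\mathcal S$, this is a closed condition on the Gram matrix of $(a,b)$.

Take an element of $\mathcal K$ whose $(z,w)$ part lies in $\mathcal C$, and any signal with this Gram matrix. Then $(z,w)$, $(w,z_1)$, $(u,z_2)$, $(w,y_1)$ and $(u,y_2)$ fit the five sets of the certificate. If $z_2=0$ and $w\ne0$, then $\zeta(w,z)\subseteq\mathcal S_\Phi^{-1}\cap\mathcal S_{zw}$, contrary to (2). So $z_2=0$ implies $w=0$. In particular, $u=0$ implies $w=0$.

The sum, product and inverse rules of [1, 2] hold for one tuple of increments at a time, since they apply to relations whose graphs have two points. Hence $(z_2,w)$ fits $(\mathcal S_\Phi^{-1}-\mathcal S_{zw})^{-1}$. This includes the case $w=0\neq z_2$, in which $0\in\mathcal S_\Phi$. Consequently $(u,y)$ fits the set in (3), and $\|y\|\le\hat\gamma\|u\|$.

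*Step 2: a quadratic inequality.* The section $\|w\|^2+\|u\|^2=1$ of $\mathcal K$ is compact and convex. Map each of its elements to the pair consisting of its $(z,w)$ part and the number $\|y\|^2-\gamma^2\|u\|^2$. By Step 1, the image misses the closed cone $\mathcal C\times[0,\infty)$.

Separate the two sets strictly. By compactness, the coefficient of the last coordinate can be taken positive, and hence equal to $1$. This gives an $\varepsilon>0$ and a quadratic form $\sigma$, nonnegative on all pointwise increments of $\Phi$, such that
$$\int_0^\infty\big(\sigma(z,w)+|y|^2-\gamma^2|u|^2\big)dt\le-\varepsilon(\|w\|^2+\|u\|^2)$$
for all trajectories of $G$. Realize $G$ with state $x$ and a Hurwitz matrix $A$. By the strict Kalman–Yakubovich–Popov lemma [17], such an inequality implies that some symmetric $P$ satisfies
$$2x^\top P(Ax+B_ww+B_uu)+\sigma(z,w)+|y|^2-\gamma^2|u|^2\le0\tag{5}$$
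for all $x,w,u$, where $z$ and $y$ are the outputs of the realization.

*Step 3: $P\succeq0$.* Let $J$ be the Jacobian of $\Phi$ at a point of differentiability. The outer product of each pair $(z,Jz)$ lies in $\mathcal C$, so $\sigma(z,Jz)\ge0$.

Suppose that $z=\tau G_{zw}(j\omega)Jz$ for some complex $z\ne0$, $\tau\in[0,1]$ and $\omega\in\mathbb R\cup\{\infty\}$. Put $w=Jz$, which is nonzero, and use the inner product $\operatorname{Re}a^*b$. Then $(z,w)$ fits $\mathcal S_\Phi$. Long sinusoidal bursts and closedness show that $(w,G_{zw}(j\omega)w)$ fits $\mathcal S_{zw}$. This contradicts (2).

The linear loop $w=\tau Jz$ is therefore well-posed and has no imaginary eigenvalue for any $\tau\in[0,1]$. It is stable at $\tau=0$, and hence at $\tau=1$. Along its solutions with $u=0$, the function $x^\top Px$ is nonincreasing by (5) and tends to zero. Thus $P\succeq0$.

Finally, apply (5) to the difference of two solutions of (1) and integrate. This gives (4) with $\xi_t=P^{1/2}x(t)$. ∎

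## 4 Release Trees in the Plane

We now isolate the geometric obstruction.

**Definition 2.** A *release tree* is a finite tree with root $o$, together with a function $f_\nu:\mathbb R^2\to\mathbb R$ for each node $\nu\ne o$. The parent of $\nu$ is denoted by $\nu^-$. A *branch* is a path from the root to a leaf, with the root omitted.

The *price* of the tree on $X\subseteq\mathbb R^2$ is the infimum of all $\gamma$ for which there are Hilbert-valued maps $F_\nu$ on $X$ such that $F_o$ is $\gamma$-Lipschitz and
$$\|\Delta F_\nu\|^2+|\Delta f_\nu|^2\le\|\Delta F_{\nu^-}\|^2\qquad\text{on }X\times X,\text{ for all }\nu\ne o.\tag{6}$$

One map $F_{\nu^-}$ must serve all children of $\nu^-$, just as a storage must serve all future inputs. We will construct trees of large price in which each single branch releases little.

### 4.1 Releasing Along Thin Strips

For a compact convex set $\mathcal P=-\mathcal P\subseteq\mathbb D$, let $h_{\mathcal P}(v)=\max_{p\in\mathcal P}p\cdot v$. A pseudometric $d$ on $\mathbb R^2$ has *type* $(\mathcal P,c)$ if
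$$h_{\mathcal P}(x-x')-c\le d(x,x')\le|x-x'|\qquad\text{for all }x,x'.$$
A *grid* with unit direction $e$, spacings $\ell\le\Lambda$ and offset $a$ is the set $Y=a+\ell\mathbb Ze+\Lambda\mathbb Ze^\perp$.

**Lemma 2.** Let $d$ have type $(\mathcal P,c)$ with $\frac12\mathbb D\subseteq\mathcal P$, and let $\lambda,\beta\in(0,1)$. Let $Y$ be a grid with $\ell\ge4c$ and $\Lambda=14\ell/\beta$. Then there are a bounded function $f$ and a pseudometric $d'$ such that:

a. $d'^2+|\Delta f|^2\le d^2$;

b. $|f(v+\ell e)-f(v)|=\lambda\ell/4$ for all $v\in Y$;

c. $d'$ has type $(\mathcal P',7\ell)$, where
$$\mathcal P'=(1-\beta)\{p\in\mathcal P:\ |p\cdot e|\le(1-\lambda^2)h_{\mathcal P}(e)\}.\tag{7}$$

*Proof.* Let $Y_0=a+2\ell\mathbb Ze+\Lambda\mathbb Ze^\perp$, and define
$$f(x)=\lambda\max\{0,\ \ell/4-d(x,Y_0)\}.$$
If $x$ has Euclidean distance at least $\ell$ from $Y_0$, then $d(x,Y_0)\ge\ell/2-c\ge\ell/4$, so $f(x)=0$. This proves b. It also shows that $f$ vanishes outside the strips of half-width $\ell$ around the lines $a+k\Lambda e^\perp+\mathbb Re$, $k\in\mathbb Z$.

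Give a link between two points the cost $(d^2-|\Delta f|^2)^{1/2}$. Let $d'$ be the infimum of the total cost over finite chains of links. Then a holds. Since $|\Delta f|\le\lambda d$, a link costs at least $d-\lambda|\Delta f|$. This is at least $(1-\lambda^2)d$, and also at least $d-\ell/4$. A link with both ends outside the strips costs exactly $d$.

Fix $p\in\mathcal P'$ and a chain from $x$ to $x'$. Follow the chain up to its first point in a strip, and call this piece a *walk*. Continue to the last point of the whole chain that lies in the same strip, and call this piece a *ride*. Repeat with the next point that lies in a strip. Allowing trivial pieces, the chain alternates between walks and rides, and it begins and ends with a walk.

The interior points of a walk lie outside the strips. A walk with displacement $v$ therefore costs at least
$$h_{\mathcal P}(v)-c-\ell/2\ \ge\ p\cdot v+\beta|v|/2-\ell .$$
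A walk between two rides joins different strips. It has $|v|\ge\Lambda-2\ell\ge12\ell/\beta$, so it costs at least $p\cdot v+5\ell$.

A ride has displacement $v=te+t'e^\perp$ with $|t'|\le2\ell$. It costs at least
$$(1-\lambda^2)\big(|t|h_{\mathcal P}(e)-2\ell-c\big)\ \ge\ p\cdot v-5\ell .$$
The inner walks compensate all rides but one. The total cost is thus at least $p\cdot(x'-x)-7\ell$, which proves c. ∎

### 4.2 Energy on Grids

For a Hilbert-valued Lipschitz map $F$ on $\mathbb R^2$ and a grid $Y$, define
$$E(F,Y)=\liminf_{T\to\infty}\ \operatorname*{avg}_{v\in Y,\,|v|\le T}\left(\frac{\|F(v+\ell e)-F(v)\|^2}{\ell^2}+\frac{\|F(v+\Lambda e^\perp)-F(v)\|^2}{\Lambda^2}\right).$$
If $F$ is $\gamma$-Lipschitz, then $0\le E(F,Y)\le2\gamma^2$.

**Lemma 3.** Let $F$ be $\gamma$-Lipschitz, and let $Y$ have spacings $\ell\le\Lambda$. Let $Y'$ be a grid through the origin with any direction and with spacings $\ell'\le\Lambda'$. Let $\Omega$ be a $\Lambda$-net of a cell of $Y'$. Then some $a\in\Omega$ satisfies
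$$E(F,a+Y')\le E(F,Y)+24\gamma^2\Lambda/\ell' .$$

*Proof.* All averaged quantities below are bounded, so boundary effects vanish as $T\to\infty$.

Let $\tilde F$ be the bilinear interpolant of $F|_Y$. In each cell, the derivative of $\tilde F$ along a grid direction is a convex combination of the difference quotients on the two parallel edges, with mean weights $\frac12$. The lower limit of the mean of $\|\partial_e\tilde F\|^2+\|\partial_{e^\perp}\tilde F\|^2$ over $D_T(0)$ is therefore at most $E(F,Y)$.

This integrand is the same in every orthonormal frame. Apply Jensen's inequality along the edges of $b+Y'$, average over $b$ in the cell, and use Fatou's lemma. This gives a $b$ with $E(\tilde F,b+Y')\le E(F,Y)$.

Choose $a\in\Omega$ with $|a-b|\le\Lambda$. Since $\|\tilde F-F\|\le\sqrt2\gamma\Lambda$ everywhere, we have $\|F(v+a)-\tilde F(v+b)\|\le3\gamma\Lambda$ for all $v$. Hence
$$E(F,a+Y')^{1/2}\le E(F,Y)^{1/2}+6\sqrt2\,\gamma\Lambda/\ell'.$$
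Both square roots are at most $\sqrt2\gamma$, and the claim follows. ∎

### 4.3 Trees of Arbitrarily Large Price

**Theorem 1.** For every $M>0$ and every disk $D$ of positive radius, there is a release tree of smooth compactly supported functions whose price on $D$ is at least $M$, and such that
$$\sum_{\nu\in\mathcal B}|\nabla f_\nu(x)|^2\le1\qquad\text{for every branch }\mathcal B\text{ and every }x\in\mathbb R^2.\tag{8}$$

*Proof.* Let $m\ge2$ be an even integer, and put
$$\lambda=\frac1m,\qquad K=\frac{m^3}4,\qquad\beta=\frac1{4K},\qquad e_k=\Big(\cos\frac{\pi k}m,\sin\frac{\pi k}m\Big).$$

*Step 1: the cuts remove little.* Let $\mathcal P_0=\mathbb D$. For $k\le K$, obtain $\mathcal P_k$ from $\mathcal P_{k-1}$ by (7) with $e=e_k$. The cut commutes with scaling, so we may first ignore the factors $1-\beta$.

Divide the steps into $m^2/4$ rounds of $m$ consecutive directions. Suppose that the set contains $\varrho\mathbb D$ at the start of a round. Distinct directions in a round satisfy
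$$|e_k\cdot e_i|\le\cos(\pi/m)\le1-\lambda^2.$$
By induction, each point $\varrho e_k$ survives all earlier cuts of its round. Every cut of the round therefore has threshold at least $(1-\lambda^2)\varrho$, and the disk $(1-\lambda^2)\varrho\mathbb D$ survives the round.

Since $(1-\beta)^K(1-\lambda^2)^{m^2/4}\ge\frac9{16}$, every $\mathcal P_k$ contains $\frac12\mathbb D$.

*Step 2: the tree.* Put $\ell_1=1$, $\Lambda_k=14\ell_k/\beta$ and $\ell_{k+1}=24K\Lambda_k$. Let $Y_k$ be the grid through the origin with direction $e_k$ and spacings $\ell_k,\Lambda_k$. Let $\Omega_1=\{0\}$, and let $\Omega_{k+1}$ be a finite $\Lambda_k$-net of a cell of $Y_{k+1}$.

The nodes at depth $k\le K$ are the sequences $\nu=(a_1,\dots,a_k)$ with $a_i\in\Omega_i$. Write $Y_\nu=a_k+Y_k$. Let $d_o$ be the Euclidean metric. Obtain $f_\nu$ and $d_\nu$ by applying Lemma 2 to $d_{\nu^-}$ and $Y_\nu$. This is allowed by Step 1 and because $\ell_{k+1}\ge28\ell_k$. Telescoping Lemma 2.a gives
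$$\sum_{\nu\in\mathcal B}|\Delta f_\nu|^2\le|\Delta x|^2\qquad\text{for every branch }\mathcal B.\tag{9}$$

*Step 3: the price.* Suppose that maps $F_\nu$ satisfy (6) on $\mathbb R^2$, and that $F_o$ is $\gamma$-Lipschitz. Then every $F_\nu$ is $\gamma$-Lipschitz. By (6) and Lemma 2.b,
$$E(F_\nu,Y_\nu)\le E(F_{\nu^-},Y_\nu)-\lambda^2/16 .$$
By Lemma 3, every node $\nu\neq o$ that is not a leaf has a child $\mu$ with
$$E(F_\nu,Y_\mu)\le E(F_\nu,Y_\nu)+\gamma^2/K .$$
Follow these children down to a leaf. The energy starts at no more than $2\gamma^2$ and remains nonnegative. Hence $3\gamma^2\ge K\lambda^2/16=m/64$, and the price on $\mathbb R^2$ is strictly greater than $\sqrt m/14$.

*Step 4: smoothing.* The compactness argument of Lemma 1.b gives a finite set $X$ on which the price is at least $\sqrt m/14$, even after a sufficiently small change of the values of the $f_\nu$.

Convolve all $f_\nu$ with one narrow mollifier. This preserves (9), so the sum in (8) is at most $2$. The functions are bounded, so we can multiply them by a smooth, compactly supported cutoff that equals $1$ on $X$ and varies slowly enough to keep the sum at most $4$. Divide them by $2$.

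Finally, the substitution $f\mapsto rf((\cdot-x_0)/r)$ preserves gradient bounds and prices, and for suitable $r,x_0$ it moves $X$ into $D$. The price on $D$ is now at least $\sqrt m/28$, and $m$ is arbitrary. ∎

## 5 Analysis of Cascades with Non-Square Nonlinearities

### 5.1 One Nonlinearity

With a single nonlinearity, the order does control the conservatism.

**Theorem 2.** Let $H$ be a stable, strictly proper rational transfer matrix of McMillan degree $n$. Let $R=\psi H$ or $R=H\varphi$, where $\psi$ and $\varphi$ are static nonlinearities of any compatible dimensions. Then $\Gamma_{\rm SRG}(R)\le\sqrt n\,\Gamma(R)$.

*Proof.* Write $\Gamma=\Gamma(R)$. It suffices to factor $R$ into a $1$-Lipschitz static map and an LTI system of gain at most $\sqrt n\,\Gamma$. Indeed, with $G_{zw}=G_{yu}=0$ and disks centered at the origin, (2) holds and (3) is the product of the radii.

*The case $R=\psi H$.* Absorb the output matrix into $\psi$, so that $H=(sI-A)^{-1}B$ with $(A,B)$ controllable. Let $N(v)=\sup_x|D\psi(x)v|$, where $x$ runs over the points of differentiability. This is a seminorm, and $|\Delta\psi|\le N(\Delta x)$.

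For $v\in L_2$, $\varepsilon>0$ and every state trajectory $x(\cdot)$,
$$\int_0^{t_1}|\psi(x+\varepsilon Hv)-\psi(x)|^2dt\le\varepsilon^2\Gamma^2\|v\|^2 .$$
By controllability, the state can be reset to any value, arbitrarily fast and arbitrarily often. Every step function is thus a limit in measure of state trajectories, and the inequality extends to step functions by bounded convergence.

Choose their values among the points of differentiability, let $\varepsilon\to0$, and take the supremum over step functions and $t_1$. Since $Hv$ is continuous, this gives $\|N(Hv)\|\le\Gamma\|v\|$. With John's map $T$, we obtain $\psi=\tilde\psi T$ with $\tilde\psi$ $1$-Lipschitz, and $\|TH\|_\infty\le\sqrt n\,\Gamma$.

*The case $R=H\varphi$.* Absorb the input matrix into $\varphi$, which then takes values in $\mathbb R^n$. Let $\mathcal Q$ be the closed convex hull of the vectors $D\varphi(a)e$ with $|e|\le1$. Let $N$ be the norm on $V=\operatorname{span}\mathcal Q$ with unit ball $\mathcal Q$. Then $\varphi$ takes values in $V$, and $N(\Delta\varphi)\le|\Delta u|$.

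Differentiation gives $\|H(D\varphi(a)v)\|\le\Gamma\|v\|$ for compactly supported step functions $a,v$ such that $\varphi$ is differentiable at $a(t)$ whenever $v(t)\ne0$. Rapid switching produces convex combinations as weak limits. By weak lower semicontinuity and density, $\|Hw\|\le\Gamma\|N(w)\|$ for all $V$-valued $w\in L_2$.

Apply John's theorem to $N/\sqrt n$. Then $T\varphi$ is $1$-Lipschitz and $\|HT^{-1}\|_\infty\le\sqrt n\,\Gamma$. ∎

### 5.2 A Tall and a Wide Nonlinearity

Let $u_+=\max\{u,0\}$. Define a tall static nonlinearity by
$$\varphi(u)=\big(u_+^2\cos\tfrac1u,\ \ u_+^2\sin\tfrac1u,\ \ u_+^2,\ \ u^2\big)^\top\qquad\text{for }0<|u|\le1,$$
with $\varphi(0)=0$, and with $\varphi(u)=\varphi(\pm1)$ for $\pm u>1$. For an output map $\psi:\mathbb R^4\to\mathbb R$, define the SISO system
$$R_\psi=\psi H\varphi,\qquad H(s)=\operatorname{diag}\Big(\frac1{s+1},\frac1{s+1},\frac1{s+1},\frac1{s+1/2}\Big).\tag{10}$$

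Let $\mathcal X$ be the space of bounded continuous $\psi$ with $\psi(0)=0$ and $\Gamma(R_\psi)<\infty$, normed by $\|\psi\|_\infty+\Gamma(R_\psi)$. The map $\psi\mapsto R_\psi$ is linear, and Fatou's lemma shows that $\mathcal X$ is complete.

**Theorem 3.**

a. For every $M>0$ there is a smooth compactly supported $\psi$, with $\psi(0)=0$ and $\|\psi\|_\infty\le1$, such that
$$\Gamma(R_\psi)\le1\qquad\text{and}\qquad M\le\Gamma_{\rm H}(R_\psi)\le\Gamma_{\rm SRG}(R_\psi)<\infty.$$

b. For all $\psi$ in a dense $G_\delta$ subset of $\mathcal X$, the gain $\Gamma(R_\psi)$ is finite and $\Gamma_{\rm H}(R_\psi)=\Gamma_{\rm SRG}(R_\psi)=\infty$.

*Proof.* Clipping is $1$-Lipschitz, so we may assume that $|u|\le1$. Write the state as $(q,\alpha,\eta)\in\mathbb C\times\mathbb R^2$. Then
$$\dot q=-q+u_+^2e^{j/u},\qquad\dot\alpha=-\alpha+u_+^2,\qquad\dot\eta=-\tfrac12\eta+u^2,$$
and $|q|\le\alpha$.

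*Step 1: coordinates.* Let $\varepsilon>0$ be small. It will be fixed last. Where $\alpha,\eta>0$, put
$$r=\frac q\alpha,\qquad\tau=\ln\frac{3\varepsilon}{4\alpha},\qquad\theta=\ln\frac\eta\varepsilon+\frac\tau2,\qquad\rho=\frac{u_+^2}\alpha .$$
Then
$$\dot r=\rho\,(e^{j/u}-r),\qquad\dot\tau=1-\rho,\qquad\dot\theta=\frac{u^2}\eta-\frac\rho2 .\tag{11}$$
The variable $r$ will hold a point of the plane, $\tau$ will be a clock, and $\theta$ will record the choice of a branch.

Let $0<\delta\le\frac1{100}$ and $Q=[0,\frac1{20}]\times[0,\delta]$. Suppose that $(\tau,\theta)\in Q$ at two times $t_1\le t_2\le t_1+\frac1{20}$. On $[t_1,t_2]$,
$$\alpha\ge e^{-1/20}\alpha(t_1)\ge\tfrac34\varepsilon e^{-1/10},\qquad\eta\le e^{1/40}\eta(t_2)\le\varepsilon e^{1/40+\delta}.$$
So $\alpha/\eta\ge\frac58$, and (11) gives $\dot\theta\ge\rho/8$. It follows that on $[t_1,t_2]$,
$$\theta\text{ is nondecreasing},\qquad\int_{t_1}^{t_2}\rho\,dt\le8\delta,\qquad|r-r(t_1)|\le16\delta .\tag{12}$$

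*Step 2: loading a point.* Take $\varepsilon=\omega^{-2}$, where $\omega$ is a large multiple of $2\pi$, and put $t_0=\ln4$. Apply the constant input $u_1=1/(\omega+a_1)$ on $[0,\ln\frac52)$, and $u_2=1/(\omega+a_2)$ on $[\ln\frac52,t_0)$. The function $e^{t-t_0}$ has integral $\frac38$ over each interval, so
$$r(t_0)=\frac{u_1^2e^{ja_1}+u_2^2e^{ja_2}}{u_1^2+u_2^2}.$$

As $\omega\to\infty$, this function of $(a_1,a_2)$ converges locally in $C^1$ to $\frac12(e^{ja_1}+e^{ja_2})$. The derivative of the limit at $(0,\frac\pi2)$ is half an orthogonal matrix. By the inverse function theorem, there is a fixed disk $D$ on which, for all large $\omega$, the function has a $3$-Lipschitz right inverse with values near $(0,\frac\pi2)$.

We obtain inputs $u^x$ on $[0,t_0)$, indexed by $x\in D$, with
$$r(t_0)=x,\qquad\|u^x-u^{x'}\|\le4\varepsilon|x-x'|.\tag{13}$$
Moreover, $\alpha(t_0)/\varepsilon\to\frac34$ and $\eta(t_0)/\varepsilon\to1$. Thus $(\tau,\theta)(t_0)\to(0,0)$ as $\varepsilon\to0$, uniformly on $D$.

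*Step 3: the output map.* Take a tree from Theorem 1 with price at least $344M$ on $D$, and let $N$ be its number of non-root nodes. We use the standard encoding of a tree by two linear orders. Number these nodes twice in depth-first preorder, visiting children in opposite orders. The numberings $i,i'$ take values in $\{1,\dots,N\}$, and
$$\nu\text{ is a proper ancestor of }\mu\iff i(\nu)<i(\mu)\ \text{ and }\ i'(\nu)<i'(\mu).\tag{14}$$

Put $b=1/(40N+40)$. By (8) and uniform continuity, we can choose $\delta<b/8$ such that
$$\sum_{\nu\in\mathcal B}\ \sup_{|x'-x|\le17\delta}|\nabla f_\nu(x')|^2\le2\qquad\text{for every branch }\mathcal B\text{ and every }x.\tag{15}$$
Put $b'=\delta/(2N+2)$, and define disjoint boxes in $Q$ by
$$Q_\nu=[2i(\nu)b,\,(2i(\nu)+1)b]\times[2i'(\nu)b',\,(2i'(\nu)+1)b'].$$

Choose smooth functions $0\le\chi_\nu\le1$, supported in $Q_\nu$ and equal to $1$ on the concentric box with half the side lengths. Define
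$$\psi(q,\alpha,\eta)=\frac\varepsilon{\sqrt b}\sum_{\nu\ne o}\chi_\nu(\tau,\theta)\,f_\nu(q/\alpha)$$
for $\alpha,\eta>0$, and $\psi=0$ elsewhere. Then $\psi=\varepsilon\psi_1(\cdot/\varepsilon)$, where $\psi_1$ is smooth, compactly supported and independent of $\varepsilon$. In particular, $\|\psi\|_\infty\le1$ for small $\varepsilon$.

*Step 4: the gain is at most $43$.* Compare two inputs $u,u'$, and split the output difference as $\Delta y=v_1+v_2$, where
$$v_1=\psi(q,\alpha,\eta)-\psi(q',\alpha,\eta),\qquad v_2=\psi(q',\alpha,\eta)-\psi(q',\alpha',\eta').$$

The numbers $\sqrt{\alpha(t)}$ and $\sqrt{\eta(t)}$ are exponentially weighted $L_2$ norms of the past of $u_+$ and of $u$. The triangle inequality therefore gives $\|\Delta\sqrt\alpha\|\le\|\Delta u\|$ and $\|\Delta\sqrt\eta\|\le\sqrt2\|\Delta u\|$. By scaling, the Lipschitz constant of $\psi$ in the variables $(\sqrt\alpha,\sqrt\eta)$ is $O(\sqrt\varepsilon)$, uniformly in $q$. Hence $\|v_2\|\le\|\Delta u\|$ for small $\varepsilon$.

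The map $u\mapsto u_+^2e^{j/u}$ is $\sqrt5$-Lipschitz on $[-1,1]$. So $\|\Delta q\|$, $\|\Delta\dot q\|$ and $\sup_t|\Delta q|$ are all at most $\sqrt5\|\Delta u\|$. By subdividing the segment from $u$ to $u'$, we may assume that $\sup_t|\Delta q|\le\delta\varepsilon/2$.

Cut the time axis into windows $W$ of length $\frac1{20}$. Between two visits of $(\tau,\theta)$ to $Q$ in one window, (11) and (12) show that $\theta$ does not decrease and that $\tau$ decreases by at most $8\delta<b$. By (14), all boxes visited during $W$ belong to one branch. The time spent in each of them is at most $b+8\delta\le2b$.

During these visits, $\alpha\ge\varepsilon/2$. Both $q/\alpha$ and $q'/\alpha$ therefore stay within $17\delta$ of a single point. The mean value theorem and (15) give
$$\int_W|v_1|^2dt\le2b\cdot\frac{\varepsilon^2}b\cdot2\cdot\frac4{\varepsilon^2}\,\sup_W|\Delta q|^2=16\sup_W|\Delta q|^2 .$$
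Also,
$$\sup_W|\Delta q|^2\le20\int_W|\Delta q|^2dt+2\int_W|\Delta q||\Delta\dot q|\,dt.$$
Summing over the windows yields $\|v_1\|^2\le16\cdot22\cdot5\,\|\Delta u\|^2\le42^2\|\Delta u\|^2$. Thus $\Gamma(R_\psi)\le43$.

*Step 5: every storage pays the price.* Put $T_o=t_0$ and $T_\nu=t_0+(2i(\nu)+1)b$. We define a reference $\theta^*$ along the path to each node, starting from $\theta^*(t_0)=0$. On $[T_{\nu^-},T_\nu-b]$ it moves linearly to the central height of $Q_\nu$, and on $[T_\nu-b,T_\nu]$ it is constant. By (14), $\theta^*$ is nondecreasing.

Let $u^{x,\nu}$ equal $u^x$ before $t_0$ and vanish after $T_\nu$. In between, set
$$u^{x,\nu}=-\sqrt\varepsilon\,g,\qquad g=\big(\dot\theta^*\,e^{\theta^*-(t-t_0)/2}\big)^{1/2}.$$
This part does not depend on $x$, and it is bounded by $1$ for small $\varepsilon$. The inputs $u^{x,\nu}$ and $u^{x,\nu^-}$ agree up to time $T_{\nu^-}$.

After $t_0$ we have $\rho=0$, so (11) becomes
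$$r=x,\qquad\dot\tau=1,\qquad\dot\theta=g^2e^{\tau/2-\theta}.$$
These equations do not involve $\varepsilon$. By Step 2, $(\tau,\theta)$ therefore converges uniformly to $(t-t_0,\theta^*)$ as $\varepsilon\to0$. For small $\varepsilon$ and all $x\in D$, the output then equals $\varepsilon b^{-1/2}f_\nu(x)$ on the interval of length $b/4$ centered at $T_\nu-b/2$. For two points of $D$, this gives
$$\|\Delta y\|^2_{[T_{\nu^-},T_\nu]}\ge\tfrac14\varepsilon^2|\Delta f_\nu|^2,\qquad\|\Delta u\|_{[T_{\nu^-},T_\nu]}=0 .$$

Let $\xi$ be a Hilbert storage at level $\gamma$, and put $F_\nu(x)=\frac2\varepsilon\,\xi_{T_\nu}(u^{x,\nu})$. Then (4) implies (6), and $F_o$ is $8\gamma$-Lipschitz by (13). Hence $8\gamma\ge344M$, that is, $\gamma\ge43M$. Dividing $\psi$ by $43$ and using Proposition 1 gives all inequalities in part a except the last.

For the last one, let $L$ be a Lipschitz constant of both $\varphi$ and $\psi$, and take the LFR
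$$z_1=Lu,\quad w_1=\varphi(z_1/L),\quad z_2=\tfrac14Hw_1,\quad w_2=\frac{\psi(4z_2)}{4L},\quad y=4Lw_2 .$$
Its nonlinearity is $1$-Lipschitz and $\|G_{zw}\|_\infty=\frac12$, so disks centered at the origin form a certificate.

*Step 6: genericity.* By Lemma 1, each set $\{\psi\in\mathcal X:\Gamma_{\rm H}(R_\psi)\le k\}$, $k\in\mathbb N$, is closed, convex and symmetric. If it had an interior point, it would contain a ball around $0$, contrary to part a. Baire's theorem and Proposition 1 now give part b. ∎

## 6 Examples

### 6.1 Diagonal Nonlinearities

The unbounded ratio also occurs for LFRs whose nonlinearities are all scalar.

The state of (10) is bounded, since $|q|\le\alpha\le1$ and $0\le\eta\le2$. Take $\psi$ from Theorem 3.a, and a cube whose interior contains this set of states and the support of $\psi$. The Fourier partial sums $\psi_k$ on the cube converge to $\psi$ in $C^1$. Replacing $\psi$ by $\psi_k-\psi_k(0)$ therefore changes $R_\psi$ by a system of arbitrarily small incremental gain. By Lemma 1.b, the ratio $\Gamma_{\rm H}/\Gamma$ is still at least $M/2$ for large $k$.

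Each component of $\varphi$ is a scalar function of $u$. Each term of $\psi_k$ is a scalar function of a linear form in the state. The new system is thus a fourth-order LFR with a diagonal static nonlinearity.

### 6.2 Models with a Built-In Gain Bound

Some model classes guarantee an incremental gain bound $\gamma$ through a storage $\Delta x^\top P\Delta x$ with $P\succ0$. The continuous-time recurrent equilibrium networks of [18] are an example. Every such model has a Hilbert storage at level $\gamma$.

Fix any $\gamma$ and apply Theorem 3.a with $M>\gamma$. By Lemma 1.b, there are a fourth-order system of gain at most $1$, finitely many test inputs and an $\varepsilon>0$ with the following property. Every model in such a class, whatever its size, has an output error greater than $\varepsilon$ on one of the test inputs. The static approximation theorems [4, 5] therefore have no counterpart for these classes, even for targets of order four and with any fixed allowance on the gain.

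### 6.3 An Almost Ideal Resistor with No Circuit Realization

Let $\delta\in(0,1)$. Scale a function from Theorem 3.a so that $\Gamma(R_\psi)\le\delta/3$ and $\Gamma_{\rm H}(R_\psi)>1$. Consider the one-port $Z$, with current $i$ and voltage $v$, given by
$$\dot x=-\operatorname{diag}(1,1,1,\tfrac12)\,x+\varphi\big(i+\psi(x)\big),\qquad v=i+2\psi(x).$$
Its trajectories are $i=u-y$ and $v=u+y$, where $y=R_\psi u$. The map $I-R_\psi$ is bijective on $L_2$, and $Z-I=2R_\psi(I-R_\psi)^{-1}$ has gain at most $\delta$. Hence $\operatorname{SRG}(Z)\subseteq D_\delta(1)$, and $Z$ is strictly incrementally passive.

Suppose that $Z$ were the port behavior of a finite circuit, initially at rest, made of positive linear inductors and capacitors, ideal transformers, gyrators and monotone resistors with any number of ports. Apply Tellegen's theorem to the difference of two solutions. It gives
$$\frac d{dt}\|\Delta\xi\|^2\le\Delta v\,\Delta i=|\Delta u|^2-|\Delta y|^2,$$
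where $\xi$ collects the capacitor voltages and inductor currents, scaled so that $\|\xi\|^2$ is the stored energy. This is a Hilbert storage for $R_\psi$ at level $1$, which is impossible. By the compactness argument of Lemma 1.b, $Z$ is not a pointwise limit on $L_2$ of such circuits either.

## 7 Conclusion

We asked how much of the conservatism of SRG analysis can be removed by choosing the LFR, among those with a stable rational linear part and a static Lipschitz nonlinearity. For a stable, strictly proper LTI system of order $n$ in series with one nonlinearity, the loss can be reduced to a factor $\sqrt n$. With a tall nonlinearity before the LTI system and a wide one after it, the loss is unbounded at order four. The cause is that an SRG certificate always yields a storage that is a squared Hilbert space distance, while finite incremental gain does not guarantee one.

We do not know whether four is the smallest order at which this happens. Our output maps vary on many widely separated scales, so the result does not say that the loss is large for typical models. It also does not cover certificates that need an indefinite or non-Hilbertian storage, as some dynamic multipliers do. Any method that is exact for all systems of the form (10) must go beyond Hilbert storage.
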